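# Last-iterate residuals of a self-adaptive viscosity method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-adaptive method of Yao, Postolache and Liou converges strongly for consistent split feasibility problems and does not use the operator norm. We ask how fast the residual $d(Ax_n,Q)$ of its current iterate tends to zero. Under the original hypotheses it can do so arbitrarily slowly, on a single system of countably many linear inequalities in two unknowns. For linear equations, with no viscosity term and a constant relaxation $\rho\in(0,4)$, a uniform rate exists exactly when $\rho\ge2$, and any positive viscosity weights destroy it. For doubling sequences of weights $\alpha_n\to0$ and relaxations $\rho_n\le2$ with $1/n\lesssim\alpha_n\lesssim\rho_n$, the worst-case residual has exact order $\rho_n+\sqrt{\alpha_n/\rho_n}$. When $C$ is the whole space, the order is $\rho_n+\alpha_n/\rho_n$. Vanishing relaxation thus gives strong convergence with residuals $O(n^{-1/3})$ and $O(n^{-1/2})$, respectively. No prescribed parameters with $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$ give larger exponents.

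**MSC:** 47J25; 65J15; 90C25

**Keywords:** split feasibility problem; self-adaptive method; Polyak step-size; last iterate; minimum-norm

## 1 Introduction

The split feasibility problem (SFP) asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. It goes back to Censor and Elfving [1] and serves, for example, as a model in radiation therapy planning [2]. The standard method is Byrne's CQ algorithm [3]. With step-size $1/\|A\|^2$, its $n$th iterate has residual $d(Ax_n,Q)=O(n^{-1/2})$, by the usual estimate for gradient projection [4]. Sabach and Shtern [5] obtained the same order for a viscosity scheme with a fixed step-size.

To avoid computing $\|A\|$, López *et al.* [6] used a self-adaptive step-size of Polyak's type [7]. Yao, Postolache and Liou [8] combined it with a viscosity term placed inside the projection. They proved strong convergence, in particular to the minimum-norm solution, when the relaxation parameters stay in a compact subset of $(0,2)$.

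The known $O(n^{-1/2})$ residual bounds for Polyak's step concern the best iterate; see Hazan and Kakade [9]. He *et al.* [10] showed that these bounds are tight on two-dimensional quadratics, and found that under-relaxation makes their extremal orbits unstable. Barros *et al.* [11] proved rates for Halpern iterations of quasi-nonexpansive maps, assuming a Hölder error bound. Last iterates of subgradient methods without a viscosity term are studied in [12, 13], for Polyak's step in [14], and for schedules independent of the stopping time in [15].

In this paper we ask whether the method of [8] keeps the residual estimate of the CQ algorithm at its current iterate. Under the hypotheses of [8] it keeps no estimate at all, even one with a constant depending on the problem (Theorem 3.1). For linear equations we identify two causes, under-relaxation and the viscosity term. Either one rules out a uniform rate when the relaxation is a constant in $(0,4)$, and removing both restores it (Theorem 3.2).

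The remedy is to let the relaxation tend to zero, which [8] excludes. For the doubling sequences described in the abstract we find the exact order of the worst-case residual (Theorem 3.3). The best exponents are $1/3$ in general and $1/2$ when $C$ is the whole space. Irregular sequences with positive, nonsummable weights cannot improve them (Theorem 3.4). In the second case, the order of the CQ algorithm is recovered without the operator norm, a line search or stored iterates (Theorem 3.5).

## 2 Framework and preliminary results

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $A:H_1\to H_2$ be bounded and linear. We always assume that $\Gamma=\{x\in C:Ax\in Q\}$ is nonempty. Put
$$g(x)=d(Ax,Q),\qquad f(x)=\tfrac12g(x)^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$
The function $g$ is convex and $\|A\|$-Lipschitz. Let $\psi:C\to H_1$ be a $\delta$-contraction, $0\le\delta<1$, and let $z$ be the unique point with $z=P_\Gamma\psi(z)$. For $\psi=0$, this is the minimum-norm solution.

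**Algorithm 2.1** ([8]) Choose $x_0\in C$, weights $\alpha_n\in[0,1)$ and relaxations $\rho_n>0$. Compute
$$\tau_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad y_n=x_n-\tau_n\nabla f(x_n),\qquad x_{n+1}=P_C\big[\alpha_n\psi(x_n)+(1-\alpha_n)y_n\big]. \tag{1}$$

We allow wider parameter ranges than [8], and we write
$$\gamma_n=\rho_n/2,\qquad g_n=g(x_n).$$
In [8] the algorithm stops if $\nabla f(x_n)=0$. Here we continue with $\tau_n=\gamma_n$, so that $y_n=x_n$.

**Theorem 2.1** ([8]) *Let $\delta<\sqrt2/2$, $\alpha_n\in(0,1)$ and $\rho_n\in(0,2)$. Assume that*

(a) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(b) *$\inf_n\rho_n(2-\rho_n)>0$.*

*If $\nabla f(x_n)\neq0$ for all $n$, then $x_n\to z$ in norm.*

To measure the residual uniformly, set
$$R=\max\Big\{\|x_0-z\|,\ \frac{\|\psi(z)-z\|}{1-\delta}\Big\}.$$
For prescribed sequences $\{\alpha_n\}$ and $\{\rho_n\}$, define
$$W_n=\sup\frac{d(Ax_n,Q)}{\|A\|R},$$
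where the supremum runs over all spaces, problems, contractions and initial points with $\|A\|R>0$. Let $W_n^0$ be the supremum restricted to $C=H_1$. Let $W_n^{\rm lin}$ be the supremum restricted further to linear equations, that is, to one-point sets $Q$. Thus $W_n^{\rm lin}\le W_n^0\le W_n$.

Recursion (1) is invariant under translating and rescaling the two spaces. For upper bounds we may therefore assume that the problem is *normalized*: $z=0$ and $\|A\|=R=1$.

The first lemma collects standard one-step estimates.

**Lemma 2.1** *For all $x,w\in H_1$ and $n\geq 0$,*
$$\langle\nabla f(x),x-w\rangle\ge g(x)\big(g(x)-g(w)\big), \tag{2}$$
$$\|y_n-x_n\|^2=\gamma_n\tau_ng_n^2,\qquad \|y_n-w\|^2\le\|x_n-w\|^2-\tau_ng_n\big((2-\gamma_n)g_n-2g(w)\big). \tag{3}$$
*For a normalized problem,*
$$\tau_n\ge\gamma_n,\qquad g(y_n)^2\le g_n^2-2\gamma_ng_n^2+\gamma_n\tau_ng_n^2. \tag{4}$$
*If also $\gamma_n\le2$ for all $n$, then $x_n$, $y_n$ and $\psi(x_n)$ lie in the closed unit ball.*

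*Proof* Let $r=(I-P_Q)Ax$. Then
$$\langle r,Ax-Aw\rangle=\|r\|^2+\langle r,P_QAx-P_QAw\rangle-\langle r,(I-P_Q)Aw\rangle .$$
The middle term is nonnegative, which gives (2). Taking $w=z$ shows that $\nabla f(x)=0$ exactly when $g(x)=0$. Hence $\tau_n\|\nabla f(x_n)\|^2=\gamma_ng_n^2$ in all cases, and (3) follows by expanding the squares.

If $\|A\|=1$, then $\|\nabla f\|\le g$, so $\tau_n\ge\gamma_n$. The other part of (4) follows by squaring
$$g(y_n)\le\|(I-P_Q)Ax_n-\tau_nA\nabla f(x_n)\|.$$
Finally, if $\|x_n\|\le1$ and $\gamma_n\le 2$, then $\|y_n\|\le1$ by (3), and $\|\psi(x_n)\|\le\delta+\|\psi(0)\|\le1$. Thus $\|x_{n+1}\|\le1$. □

**Lemma 2.2** ([18]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3 Main results

We begin with the minimum-norm algorithm under exactly the hypotheses of Theorem 2.1.

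**Theorem 3.1** *Let $\alpha_n\in(0,1)$ and $\rho_n\in(0,2)$ satisfy (a) and (b), and let $\varepsilon_n\to0$ be positive numbers. There is a consistent SFP with $C=H_1=\mathbb R^2$ and $H_2=\ell^2$ for which Algorithm 2.1, with $\psi=0$ and $x_0=0$, never meets $\Gamma$ and satisfies*
$$d(Ax_n,Q)>\varepsilon_n\quad\text{for infinitely many }n.$$

*Proof* The construction has stages. In each stage, one inequality holds the iterates near a fixed wall for a long time. A second inequality, of very small weight, then causes a long step through the wall. Put $\underline\gamma=\inf_n\gamma_n\in(0,1)$.

*Step 1. Admissible systems.* A *system* $\Lambda$ is a sequence of affine functions $\lambda_i(x)=\langle a_i,x\rangle+b_i$ on $\mathbb R^2$ with
$$\|\Lambda\|^2=\sum_i(\|a_i\|^2+b_i^2)<\infty.$$
Finite sequences are padded with zeros. A system defines an SFP through $Ax=(\langle a_i,x\rangle)_i$ and $Q=\{y\in\ell^2:y_i\le-b_i\text{ for all }i\}$, and then
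$$g(x)^2=\sum_i\lambda_i(x)_+^2,\qquad \nabla f(x)=\sum_i\lambda_i(x)_+a_i .$$
Call $\Lambda$ *admissible* if $\lambda_i(2,0)\le0\le\lambda_i(0,0)$ for all $i$, and $\lambda_i(0,0)>0$ for some $i$.

The orbit of an admissible system never meets $\Gamma$. Indeed, $g_0>0$. If $g_k>0$, then (2) with $w=y_k$ gives $g(y_k)\ge(1-\gamma_k)g_k>0$. So $\lambda_i(y_k)>0$ for some $i$, and
$$\lambda_i(x_{k+1})=\alpha_k\lambda_i(0,0)+(1-\alpha_k)\lambda_i(y_k)>0.$$
Consequently, for each fixed $k$, both $x_k$ and $g_k$ depend continuously on the admissible system. Moreover, by Theorem 2.1, the orbit converges to the minimum-norm solution.

*Step 2. The inequalities.* Put $h_j=2-1/j$ and $\nu=(1,1)/\sqrt2$. For $j\ge1$ define
$$\lambda_0(s,t)=t,\qquad \ell_j(s,t)=\frac1{\sqrt2}\Big(\frac{h_j+h_{j+1}}2-s-t\Big),\qquad \mu_j(x)=\|q_j\|-\langle e_j,x\rangle ,$$
where $q_j=(h_j,-\omega_j)$ and $e_j=q_j/\|q_j\|$. Choose $\omega_1,\omega_2,\ldots>0$ successively, so small that
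$$\langle e_j,\nu\rangle>\tfrac12,\qquad \mu_j(h_{j+1},0)<0,\qquad \lambda_0(q_j)+\underline\gamma\,\ell_j(q_j)/\sqrt2>0,$$
and $\mu_i(q_j)<0$, $\ell_i(q_j)<0$ for $i<j$. This is possible because all these strict inequalities hold at $\omega_j=0$. Each $\mu_j$ and $\ell_j$ is positive at the origin and negative at $(2,0)$.

There are a closed disc $B_j$ centred at $q_j$ and a number $\eta_j>0$ such that, on $B_j$,
$$\lambda_0<0,\qquad \mu_i<0,\ \ \ell_i<0\ \ (i<j),\qquad \lambda_0+\underline\gamma\,\ell_j/\sqrt2\ge\eta_j. \tag{5}$$
In particular, $\ell_j\ge\eta_j$ on $B_j$.

*Step 3. One late excursion.* Fix $j$, and omit it from $q_j,e_j,\eta_j,\ell_j$. Let $\Lambda$ consist of $\lambda_0$ and positive multiples of $\mu_1,\ell_1,\dots,\mu_{j-1},\ell_{j-1},\mu_j$. Let $x_k^\epsilon$ be the orbit obtained after appending $\epsilon\ell$ to $\Lambda$. We claim that, given $N_0$ and $\epsilon_0>0$, there are $n\ge N_0$ and $\epsilon\in(0,\epsilon_0)$ with
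$$\lambda_0(x^\epsilon_{n+1})\ge\eta/2. \tag{6}$$

Use the coordinates $\xi=\mu_j(x)$ and $\zeta=\langle e^\perp,x\rangle$, where $e^\perp$ is a unit vector orthogonal to $e$. Put $\kappa=8/(\underline\gamma\eta)$. Choose $r\in(0,\eta]$ so small that
$$U=\{x:0\le\xi\le r,\ |\zeta|\le\kappa r(\|q\|-\xi)\}\subset B_j .$$
The minimum-norm solution of $\Lambda$ is $q$, so $x_k^0\to q$. This orbit is never feasible, so (5) shows that it eventually has $\xi>0$. We can thus choose $N\ge N_0$ such that, for all $k\ge N$,
$$x_k^0\in\operatorname{int}U,\qquad \alpha_k\le\tfrac12,\qquad \alpha_k\|q\|\le\underline\gamma r/2 .$$
Choose $\epsilon_1\in(0,\epsilon_0)$ with $x_N^\epsilon\in U$ for all $\epsilon\in[0,\epsilon_1]$. For these $\epsilon$ and for $k\ge N$, we show that
$$x_k^\epsilon\in U\ \text{ and }\ \xi_{k+1}\ge0\quad\Longrightarrow\quad x_{k+1}^\epsilon\in U. \tag{7}$$

Drop the superscript. By (5), only $\mu_j$ and $\ell$ contribute to $f$ at $x_k$. Hence $y_k-x_k=ae+b\nu$ with $a,b\ge0$ and $a+b>0$, and (3) reads
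$$\|ae+b\nu\|^2=\gamma_k\big(a\xi_k+b\,\ell(x_k)\big). \tag{8}$$
Let $\Delta=\langle ae+b\nu,e\rangle\ge(a+b)/2$. Since $\ell(x_k)\ge\eta\ge\xi_k$, equation (8) gives $a+b\ge\underline\gamma\xi_k$. Therefore
$$\xi_{k+1}=\alpha_k\|q\|+(1-\alpha_k)(\xi_k-\Delta)\le\underline\gamma r/2+(1-\underline\gamma/2)r=r.$$
Since $\xi_{k+1}\ge0$, the same identity gives $\Delta\le\xi_k+2\alpha_k\|q\|\le2r$. Now (8) yields $\underline\gamma\eta b\le4\Delta^2\le8r\Delta$, that is, $b\le\kappa r\Delta$. Thus
$$|\zeta_{k+1}|\le(1-\alpha_k)(|\zeta_k|+b)\le\kappa r(1-\alpha_k)(\|q\|-\xi_k+\Delta)=\kappa r(\|q\|-\xi_{k+1}),$$
which proves (7).

For $\epsilon=\epsilon_1$, the orbit converges to a point where $\ell\le0$, so it leaves $U$. By (7), $\mu_j(x_M^{\epsilon_1})<0$ for some $M>N$. The continuous function
$$\epsilon\mapsto\min_{N\le k\le M}\mu_j(x_k^\epsilon)$$
is positive at $0$ and negative at $\epsilon_1$. Let $\epsilon$ be one of its zeros. By (7), $x_k^\epsilon\in U$ for $N\le k\le M$, and $\mu_j(x_n^\epsilon)=0$ for some $n$ in this range. At that point only $\ell$ is violated, so
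$$x_{n+1}^\epsilon=(1-\alpha_n)\big(x_n^\epsilon+\gamma_n\ell(x_n^\epsilon)\nu\big).$$
Inequality (6) now follows from (5).

*Step 4. Passage to the limit.* Start with $\Lambda_0=(\lambda_0)$ and $n_0=0$. Given $\Lambda_{j-1}$, append a small positive multiple of $\mu_j$, and then a multiple of $\ell_j$ as in Step 3. Since $\varepsilon_n\to0$, we obtain an admissible system $\Lambda_j$ and an index $n_j>n_{j-1}$ with $g_{n_j}\ge\eta_j/2>\varepsilon_{n_j}$. By continuity, $g_{n_j}>\varepsilon_{n_j}$ also holds for all admissible systems within some distance $r_j>0$ of $\Lambda_j$.

Both new weights can be taken arbitrarily small, so we may require
$$\|\Lambda_j-\Lambda_{j-1}\|\le2^{-j}\min\{1,r_1,\dots,r_{j-1}\}.$$
The limit system is admissible and lies within distance $r_j$ of $\Lambda_j$ for every $j$. It has the required property. □

Next we turn to linear equations, where the effects of the relaxation and of the viscosity term can be separated.

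**Theorem 3.2**

(i) *Suppose that $\alpha_k>0$ for all $k$, or that $\rho_k<2$ for all $k$. Then*
$$W_{n+1}^{\rm lin}\ge\frac{(1-\alpha_n)\rho_n}{4},\qquad n\ge0. \tag{9}$$
*Diagonal $2\times2$ systems with constant $\psi$ suffice for this bound.*

(ii) *Suppose that $\alpha_k=0$ and $\rho_k=\rho\in[2,4)$ for all $k$. Then $W_n^{\rm lin}\le c_\rho/\sqrt{n+1}$, where $c_2=1$ and*
$$c_\rho^2=\frac{20\rho}{(\rho-2)(4-\rho)^2},\qquad 2<\rho<4.$$

*Proof* (i) Take $A=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$, $Q=\{0\}$, $\psi\equiv(\epsilon v,1)$ and $x_0=(\epsilon\xi_0,1)$. Writing $x_k=(\epsilon\xi_k,b_k)$, we have
$$\tau_k=\gamma_k\frac{\xi_k^2+b_k^2}{\xi_k^2+\epsilon^2b_k^2},$$
$$\xi_{k+1}=\alpha_kv+(1-\alpha_k)(1-\tau_k)\xi_k,\qquad b_{k+1}=\alpha_k+(1-\alpha_k)(1-\epsilon^2\tau_k)b_k .$$
At $\epsilon=0$ these formulas become $b_k=1$ and $\xi_{k+1}=F_k(\xi_k)$, where
$$F_k(\xi)=\alpha_kv+(1-\alpha_k)\big((1-\gamma_k)\xi-\gamma_k/\xi\big).$$
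Note that $F_k(\xi)\to-\infty$ as $\xi\downarrow0$.

If all $\alpha_k$ are positive, fix $v$ so large that $F_k(1)\ge1$ for $k<n$. Then $F_k((0,1])\supset(-\infty,1]$ for these $k$. If instead all $\gamma_k<1$, take $v=0$. Then $F_k((0,\infty))=\mathbb R$. In either case, working backwards from $J_n=[-1,1]$, we find compact intervals $J_{n-1},\dots,J_0$ with $F_k(J_k)=J_{k+1}$. They lie in $(0,1]$ in the first case and in $(0,\infty)$ in the second.

By compactness, for some $\epsilon_0>0$ the pair $(\xi_n,b_n)$ is a continuous function of $(\xi_0,\epsilon)\in J_0\times[0,\epsilon_0]$. At $\epsilon=0$, the function $\xi_n$ takes both values $\pm1$ on $J_0$. Hence, for each small $\epsilon>0$, some $\xi_0\in J_0$ gives $\xi_n=\epsilon b_n$.

For this choice, $\tau_n=\gamma_n(1+\epsilon^2)/(2\epsilon^2)$. As $\epsilon\to0$, the first coordinate of $x_{n+1}$ satisfies
$$\alpha_n\epsilon v+(1-\alpha_n)(1-\tau_n)\epsilon^2b_n\longrightarrow-(1-\alpha_n)\gamma_n/2 .$$
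Since $\|A\|=1$ and $R\to1$, this proves (9).

(ii) Normalize the problem, so that $Q=\{0\}$, and put $\gamma=\rho/2$ and $B=A^*A$. We may assume $g_k>0$ for $k\le n$. Since $x_{k+1}=(I-\tau_kB)x_k$,
$$\|x_{k+1}\|^2=\|x_k\|^2-(2-\gamma)\tau_kg_k^2. \tag{10}$$
Hence there is $j\le n$ with
$$\tau_jg_j^2\le\frac1{(2-\gamma)(n+1)}. \tag{11}$$

*Case 1: $\gamma=1$.* Let $d_k=\tau_kBx_k$. Then $\langle Bx_k,x_{k+1}\rangle=0$, so $\langle d_{k+1},x_k\rangle=0$ and
$$\|d_{k+1}\|^2=\langle d_{k+1},x_{k+1}\rangle=-\langle d_{k+1},d_k\rangle .$$
Thus $\|d_k\|^2=\tau_kg_k^2$ is nonincreasing. As $\tau_n\ge1$, (11) gives $g_n^2\le1/(n+1)$.

*Case 2: $1<\gamma<2$.* We first show that the step-sizes cannot grow much. The monotone quantity $\Psi_k$ below comes from the theory of renormalized steepest descent (see Akaike [16] and Haycroft *et al.* [17]); we include the argument for completeness. Put
$$M=AA^*,\qquad v_k=Ax_k/g_k,\qquad \beta_k=1/\tau_k,\qquad \sigma_k=\|(\beta_k-M)v_k\|.$$
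Then $\langle Mv_k,v_k\rangle=\gamma\beta_k$ and $\sigma_kv_{k+1}=(\beta_k-M)v_k$. In particular,
$$\sigma_k\langle v_{k+1},v_k\rangle=(1-\gamma)\beta_k,$$
so $\sigma_k\ge(\gamma-1)\beta_k$ and
$$\Psi_k:=\|Mv_k\|^2-\gamma\beta_k^2=\sigma_k^2+(\gamma-1)\beta_k^2\ge\gamma(\gamma-1)\beta_k^2. \tag{12}$$
We also have $\sigma_k\langle Mv_{k+1},v_k\rangle=-\Psi_k$. Consequently,
$$\begin{aligned}\Psi_k&=\sigma_k\langle(\beta_{k+1}-M)v_{k+1},v_k\rangle+(\gamma-1)\beta_k\beta_{k+1}\\ &\le\sigma_k\sigma_{k+1}+(\gamma-1)\beta_k\beta_{k+1}\le\sqrt{\Psi_k\Psi_{k+1}},\end{aligned}$$
so $\Psi_k$ is nondecreasing. The Cauchy–Schwarz inequality for the form $\langle M\cdot,\cdot\rangle$ gives $\Psi_k^2\le\sigma_k^2\gamma^2\beta_k\beta_{k+1}$, and $\sigma_k^2\le\Psi_k$. For $j\le k<n$, (12) now yields
$$\gamma^2\beta_k\beta_{k+1}\ge\Psi_k\ge\sqrt{\Psi_k\Psi_j}\ge\gamma(\gamma-1)\beta_k\beta_j .$$
Therefore $\tau_k\le T:=\gamma\tau_j/(\gamma-1)$ for $j\le k\le n$.

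Write $x_k=p_k+q_k$, where $p_k$ is the component in the spectral subspace of $B$ for $[0,1/T]$. For $j\le k\le n$,
$$\|Ap_k\|\le\|Ap_j\|\le g_j,\qquad \|q_k\|^2\le Tg_k^2 .$$
Since $\|p_k\|^2-\|p_{k+1}\|^2\le2\tau_k\|Ap_k\|^2$, equation (10) implies
$$\|q_{k+1}\|^2\le\|q_k\|^2+\tau_k\big(2g_j^2-(2-\gamma)g_k^2\big).$$
If $(2-\gamma)g_k^2\ge2g_j^2$, then $\|q_{k+1}\|\le\|q_k\|$. Otherwise,
$$\|q_{k+1}\|^2\le Tg_k^2+2Tg_j^2\le\frac{4Tg_j^2}{2-\gamma}.$$
By induction from $k=j$, the last bound holds for $\|q_n\|^2$. As $T\ge1$, we obtain
$$g_n^2\le g_j^2+\|q_n\|^2\le\frac{5Tg_j^2}{2-\gamma},$$
and (11) gives the assertion. □

By (9), a uniform rate with positive weights $\alpha_n\to0$ requires $\rho_n\to0$. The next theorem gives the resulting rates. In it, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds for all large $n$, with constants depending only on $K$.

**Theorem 3.3** *Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\rho_n\in(0,2]$. Assume that, for some $K\ge1$ and all $n$,*

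(c) *(doubling) $\alpha_k/\alpha_n$ and $\rho_k/\rho_n$ lie in $[1/K,K]$ whenever $\lfloor n/2\rfloor\le k\le n$;*

(d) *$\dfrac1{K(n+1)}\le\alpha_n\le K\rho_n$.*

*Then*
$$W_n\asymp\rho_n+\sqrt{\frac{\alpha_n}{\rho_n}},\qquad W_n^0\asymp W_n^{\rm lin}\asymp\rho_n+\frac{\alpha_n}{\rho_n}. \tag{13}$$

*Proof* Put $m=\lfloor n/2\rfloor$ and $N=n-m$. With $k$ ranging over $m\le k<n$, let
$$\theta=\max\gamma_k\le1,\qquad \underline\gamma=\min\gamma_k,\qquad \alpha=\max\alpha_k .$$
Then $\theta\asymp\underline\gamma\asymp\rho_n$ and $1/N\lesssim\alpha\asymp\alpha_n\lesssim\rho_n$. In Steps 1–3 the problem is normalized.

*Step 1. Distance to a level set.* As in [12, 13], we compare later iterates with points built from earlier ones. For $t>0$, set
$$S=\{w\in C:g(w)\le(1-\theta)t\},\qquad D(x)=d(x,S).$$
This closed convex set contains $0$. Since $g$ is $1$-Lipschitz, $S\subset C$ and $\|\psi(x_k)-y_k\|\le2$, we have
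$$g\le t+D,\qquad D(x_{k+1})\le D(y_k)+2\alpha . \tag{14}$$
Moreover,
$$g_k\le t\ \Longrightarrow\ D(y_k)\le\theta, \tag{15}$$
$$g_k>t\ \Longrightarrow\ D(y_k)^2\le D(x_k)^2-\theta\tau_kg_k^2. \tag{16}$$
For (15), note that $(1-\theta)x_k\in S$ and that, by (2),
$$\|y_k-(1-\theta)x_k\|^2=\|\theta x_k-\tau_k\nabla f(x_k)\|^2\le\theta^2-(2\theta-\gamma_k)\tau_kg_k^2\le\theta^2 .$$
For (16), apply (3) with $w=P_Sx_k$, using $g(w)\le(1-\theta)g_k$ and $2\theta-\gamma_k\ge\theta$.

*Step 2. The upper bound for $W_n$.* By (3) and convexity,
$$\|y_k\|^2\le\|x_k\|^2-\tau_kg_k^2,\qquad \|x_{k+1}\|^2\le\|y_k\|^2+\alpha . \tag{17}$$
Summing gives $\underline\gamma\sum_{k=m}^{n-1}g_k^2\le1+N\alpha$. Define $t$ by
$$t^2=\max\Big\{\frac{\alpha+1/N}{\underline\gamma},\ \frac{4\alpha(\theta+\alpha)}{\theta\underline\gamma}\Big\}\lesssim\frac{\alpha_n}{\rho_n}.$$
Then $g_j\le t$ for some $j\in[m,n)$.

We claim that $D(y_k)\le\theta$ for $j\le k<n$. If $g_k\le t$, this is (15). Otherwise $k>j$, and induction with (14) and (16) gives
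$$D(y_k)^2\le(\theta+2\alpha)^2-\theta\underline\gamma t^2\le\theta^2 .$$
Hence, by (14),
$$g_n\le t+\theta+2\alpha\lesssim\rho_n+\sqrt{\alpha_n/\rho_n}. \tag{18}$$

*Step 3. The upper bound for $W_n^0$.* Now $C=H_1$. Short steps reduce the residual and long steps reduce distances, so we combine the two effects.

Let $E(x)=\theta\|x\|^2+g(x)^2$. By (4) and (17),
$$E(y_k)\le E(x_k)-2\underline\gamma g_k^2 .$$
Convexity gives $g_{k+1}\le g(y_k)+\alpha$, and therefore
$$g_{k+1}^2-g(y_k)^2\le2\alpha g_{k+1}\le\underline\gamma g_{k+1}^2+\alpha^2/\underline\gamma .$$
It follows that
$$E(x_{k+1})\le E(x_k)-2\underline\gamma g_k^2+\underline\gamma g_{k+1}^2+\theta\alpha+\alpha^2/\underline\gamma .$$
Sum over $m\le k<n$, use $E(x_n)\ge\underline\gamma g_n^2$, and bound $g_m$ by (18) at the index $m$. This yields
$$\min_{m\le k<n}g_k^2\le\frac{\theta+g_m^2}{N\underline\gamma}+\frac{\theta\alpha}{\underline\gamma}+\frac{\alpha^2}{\underline\gamma^2}\lesssim\alpha_n+\frac{\alpha_n^2}{\rho_n^2}\le\Big(\rho_n+\frac{\alpha_n}{\rho_n}\Big)^2 .$$
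Let $j$ attain this minimum, and apply Step 1 with
$$t=\max\{g_j,\ \theta,\ 14\alpha/\underline\gamma\}\lesssim\rho_n+\alpha_n/\rho_n .$$
The function $V=(D^2+g^2)^{1/2}$ is $\sqrt2$-Lipschitz, and $\|x_{k+1}-y_k\|\le2\alpha$. Thus $V(x_{k+1})\le V(y_k)+3\alpha$.

We claim that $V(y_k)\le3t$ for $j\le k<n$. If $g_k\le t$, then (14) and (15) give $D(y_k)\le t$ and $g(y_k)\le2t$, which suffices. Otherwise $k>j$. Adding (4) and (16) and using induction, we get
$$V(y_k)^2\le V(x_k)^2-2\underline\gamma t^2\le(3t+3\alpha)^2-28\alpha t\le9t^2,$$
since $\alpha\le t$. Therefore $g_n\le3t+3\alpha\lesssim\rho_n+\alpha_n/\rho_n$.

*Step 4. The lower bounds.* By (9), $W_n^{\rm lin}\gtrsim\rho_n$.

For the remaining terms, take $A=I$ on $\mathbb R^2$, $C=\mathbb R\times\{0\}$, $x_0=(1,0)$ and $\psi\equiv x_0$. Let $Q$ be a line through the origin whose angle with $C$ has sine $\sigma\in(0,1]$. The problem is normalized, and $x_k=(s_k,0)$ with
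$$s_0=1,\qquad s_{k+1}=\alpha_k+(1-\alpha_k)(1-\gamma_k\sigma^2)s_k,\qquad g_k=\sigma|s_k|. \tag{19}$$
For $\sigma=1$, the same recursion also arises from the scalar equation $x=0$, so it bounds $W_n^{\rm lin}$ from below.

Here $s_k\ge0$. Put $b=\big(1+\max_{m\le k<n}\gamma_k\sigma^2/\alpha_k\big)^{-1}$. For $m\le k<n$ we have $b(\alpha_k+\gamma_k\sigma^2)\le\alpha_k$, so (19) gives
$$(b-s_{k+1})_+\le(1-\alpha_k)(b-s_k)_+ .$$
Since $\sum_{k=m}^{n-1}\alpha_k\ge1/(4K^2)$, we obtain $s_n\gtrsim b$. The choice $\sigma=1$ gives $W_n^{\rm lin}\gtrsim\alpha_n/\rho_n$. The choice $\sigma^2=\alpha_n/(K\rho_n)$ gives $W_n\gtrsim\sqrt{\alpha_n/\rho_n}$. □

The two orders in (13) are smallest for $\rho_n\asymp\alpha_n^{1/3}$ and $\rho_n\asymp\alpha_n^{1/2}$, respectively. With $\alpha_n\asymp1/n$, the exponents are $1/3$ and $1/2$. Neither irregular parameters nor large relaxations improve them.

**Theorem 3.4** *For any sequences $\alpha_n\in(0,1)$ and $\rho_n>0$,*
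$$\limsup_{n\to\infty}n^{1/3}W_n\ge(2/9)^{2/3}.$$
*If also $\sum_n\alpha_n=\infty$, then $\sum_n(W_n^{\rm lin})^2=\infty$.*

*Proof* Put $c_k=(1-\alpha_k)\gamma_k$. By (9), $c_k\le2W_{k+1}^{\rm lin}\le2W_{k+1}$. Recursion (19), which holds for arbitrary parameters, can be written as
$$1-s_{k+1}=(1-\alpha_k)(1-s_k)+c_k\sigma^2s_k. \tag{20}$$

Suppose that $W_n\le an^{-1/3}$ for all large $n$, where $a>0$. Then there is a constant $a'$ with
$$\sum_{k<n}c_k\le G_n:=3an^{2/3}+a'.$$
For large $n$, take $\sigma^2=1/(3G_n)$. Induction in (20) gives
$$0\le1-s_k\le\sigma^2\sum_{i<k}c_i\le\tfrac13,\qquad k\le n .$$
Thus $an^{-1/3}\ge W_n\ge\frac23(3G_n)^{-1/2}$. Letting $n\to\infty$ yields $a^{3/2}\ge2/9$.

Now suppose that $\sum(W_n^{\rm lin})^2<\infty$, and take $\sigma=1$. Then $|s_k|\le W_k^{\rm lin}$, so $s_k\to0$ and $\sum c_k|s_k|<\infty$. By (20),
$$\alpha_k(1-s_k)=s_{k+1}-s_k+c_ks_k .$$
Summing shows that $\sum\alpha_k<\infty$. □

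These results lead to the following choice of parameters.

**Algorithm 3.1** Put $p=1/2$ if $C=H_1$, and $p=1/3$ otherwise. Starting from $x_0\in C$, run (1) with
$$\alpha_n=\frac1{n+2},\qquad \rho_n=\frac1{(n+2)^p}.$$

**Theorem 3.5** *Let $\Gamma\ne\emptyset$ and $0\le\delta<1$. The sequence generated by Algorithm 3.1 converges strongly to $z$, which is the minimum-norm solution when $\psi=0$. Moreover, for an absolute constant $c$,*
$$d(Ax_n,Q)\le c\,\|A\|R\,n^{-p},\qquad n\ge1.$$

*Proof* Conditions (c) and (d) hold with $K=2$. The estimate follows from Theorem 3.3 and the bound $W_n\le1$ given by Lemma 2.1. It is trivial if $\|A\|R=0$.

The sequence is bounded and $g$ is weakly lower semicontinuous, so all weak cluster points lie in $\Gamma$. Since $z=P_\Gamma\psi(z)$,
$$\limsup_{n\to\infty}\langle\psi(z)-z,x_n-z\rangle\le0 .$$
We finish as in [8]. Firm nonexpansiveness of $P_C$ and $\|y_n-z\|\le\|x_n-z\|$ give
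$$\|x_{n+1}-z\|^2\le\big(1-(1-\delta)\alpha_n\big)\|x_n-z\|\,\|x_{n+1}-z\|+\alpha_n\langle\psi(z)-z,x_{n+1}-z\rangle .$$
Consequently,
$$\|x_{n+1}-z\|^2\le\big(1-(1-\delta)\alpha_n\big)\|x_n-z\|^2+2\alpha_n\langle\psi(z)-z,x_{n+1}-z\rangle ,$$
and Lemma 2.2 shows that $x_n\to z$. □

## 4 Concluding remarks

Condition (b) is convenient for proving strong convergence, but together with (a) it excludes every general rate for the residual of the current iterate. Letting the relaxation vanish at the right speed keeps strong convergence and restores a rate, at no extra cost per iteration.

The barrier $n^{-1/3}$ belongs to recursion (1), in which $C$ is enforced by projection. If iterates outside $C$ are acceptable, Algorithm 3.1 with $\psi=0$ can be applied on the whole space to the operator $x\mapsto(x,Ax)$ and the set $C\times Q$. It then converges to the same minimum-norm solution, with $d(x_n,C)+d(Ax_n,Q)=O(n^{-1/2})$.

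The lower bounds in Theorems 3.2–3.4 are worst-case statements: the problem may depend on $n$, and the parameters are prescribed in advance. Theorem 3.1 uses a single problem, with $H_2=\ell^2$. We have not determined whether a single linear equation in Hilbert space can behave in the same way.
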